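# Incremental Flow Beyond the Greedy Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the integral max ratio flow problem of Hartline and Sharp on networks with $n$ vertices. For undirected networks in the bidirectional model we give a deterministic $\Omega(\log n/n)$-approximation, and for directed networks a randomized $\Omega(\log n/(n(\log\log n)^3))$-approximation. Both run in polynomial time, allow any capacities and any number of levels, and beat the greedy ratio $1/n$. Under the Exponential Time Hypothesis (ETH), no ratio in $\omega(\log n/n)$ is attainable in either case, even with two levels and unit capacities. For randomized algorithms this bound assumes randomized ETH. With two levels and unit capacities, the undirected problem is also NP-hard to $n^{\delta-1}$-approximate for every fixed $\delta>0$. The earlier bounds were $1/2$ for two levels and about $n^{-1/3}$ for three. Finally, we prove NP-hardness of the fractional cases that Hartline and Sharp left open.

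**keywords** Incremental Flow, Maximum Flow, Approximation Algorithms, Inapproximability, Exponential Time Hypothesis

## 1 Introduction

Incremental problems model decisions that cannot be revoked when more resources become available. Hartline and Sharp [6] introduced such a version of maximum flow, and later a general model that includes matching and knapsack [7]. Other work on incremental flows lets the algorithm choose the order in which edges are built [2, 3, 9]. Here, as in [6], the growth of the network is part of the input.

Edge capacities rise over $k$ levels, and we must choose an $s$-$t$ flow for each level without ever decreasing the flow on an edge. The *max ratio* problem asks us to maximize the smallest fraction of demand met at any level.

For integral flows in directed graphs, Hartline and Sharp gave a greedy $1/n$-approximation, together with a hardness result presented as matching it. For undirected graphs they ruled out ratios above $1/2$ with two levels, and above roughly $n^{-1/3}$ with three. We know of no later improvement to these bounds.

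We show that the greedy ratio can be beaten, and that under ETH it can be beaten by at most a logarithmic factor. This determines the threshold up to a constant factor for bidirectional undirected networks, and up to a factor $O((\log\log n)^3)$ for randomized algorithms on directed networks. Figure 1 lists the results.

| | Hartline and Sharp [6] | this paper |
|---|---|---|
| integral, directed | $1/n$ approx.; hardness (see below) | randomized $\Omega\big(\frac{\log n}{n(\log\log n)^3}\big)$ approx. (G); no $\omega(\frac{\log n}{n})$ approx. (S2†) |
| integral, bidirectional | no approx. $>1/2$ (S2\*); none above about $n^{-1/3}$ (S3\*) | $\Omega(\frac{\log n}{n})$ approx. (G); no $\omega(\frac{\log n}{n})$ approx. (S2†); no $n^{\delta-1}$ approx. (S2\*) |
| fractional, unidirectional | NP-hard (G3); open (S2, G2, S3) | NP-hard (S2); no $2^{-n^c}$ approx. (G2\*) |

Figure 1: S: unit capacities, G: general capacities, 2 and 3: number of levels, \*: unless P = NP, †: under ETH (randomized ETH for randomized algorithms). The constants $c,\delta>0$ are arbitrary.

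Theorem 3.4 of [6] states that every ratio in $\omega(1/n)$ is NP-hard in the directed case. Its reduction has polynomial size for ratios $n^{\delta-1}$, but not for ratios as small as $\log n/n$. Our algorithm shows that the unrestricted statement would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

The main difficulty for an algorithm is to choose the first path, since large flows can be extended with little loss. We choose that path so that it spares many paths of an unknown optimal solution. For undirected graphs we combine region growing [1] with cycle space sampling [13]. For directed graphs we use a midpoint recursion, in the style of Savitch [14], which usually follows shortest paths and occasionally takes a random detour.

Our lower bounds use the copying scheme of [6] with a gadget based on forbidden pairs [5]. Keslassy and Orda [10] earlier used forbidden pairs to prove hardness for two edge-disjoint undirected paths, one of which must avoid given edges.

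## 2 Incremental Flow

### 2.1 Incremental Flow Networks

A network consists of a graph on $n$ vertices, a source $s$, a sink $t$, and non-negative rational capacities $c_1\le\dots\le c_k$, written in binary. An *incremental flow* is a sequence of $s$-$t$ flows $f_1\le\dots\le f_k$ with $f_i$ feasible for $c_i$. It is an $(a_1,\dots,a_k)$ *flow* if $|f_i|=a_i$ for all $i$. We write $F_i$ for the maximum flow value under $c_i$.

A network has *unit capacities* if every $c_i(e)$ is 0 or 1. With two levels, an edge $e$ is called a $(c_1(e),c_2(e))$ *edge*.

Following [6], an undirected edge is *bidirectional* if the flows in its two directions share its capacity, and *unidirectional* if, in addition, only one direction may carry flow. The two models agree for integral flows with unit capacities.

### 2.2 The Max Ratio Problem

Given positive demands $d_i$, the *ratio* of an incremental flow is $\min_i|f_i|/d_i$. A *$g(n)$-approximation* is a polynomial-time algorithm that attains at least $g(n)$ times the optimal ratio. Our algorithms allow arbitrary positive demands. Our lower bounds use $d_i=F_i$, as in [6].

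Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Satisfiability of sparse formulas is NP-hard. By the sparsification lemma [8] and the usual splitting of variables, ETH implies that for some $\delta_0>0$, sparse formulas with $\mu$ clauses cannot be decided in time $O(2^{\delta_0\mu})$. Randomized ETH implies the same for bounded-error algorithms.

Logarithms are base two. Throughout, $L=\log n$ and $h=\log\log n$.

## 3 Integral Flows

We first prove the lower bounds, and then give algorithms that meet or nearly meet them.

### 3.1 Inapproximability

**Theorem 3.1** *Consider integral max ratio with two levels and unit capacities, in either undirected or directed graphs.*

*(a) For every fixed $\delta>0$, it is NP-hard to $n^{\delta-1}$-approximate.*

*(b) Under ETH, it has no $g(n)$-approximation with $g\in\omega(\log n/n)$. Under randomized ETH, it has no such randomized approximation.*

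We describe the undirected construction first. Take a sparse formula with $\mu$ clauses and an integer $N\ge1$. A *conflict* is a pair of occurrences of complementary literals. There are $O(\mu)$ conflicts, and we may assume there is at least one. The formula is satisfiable iff we can choose an occurrence from each clause with no two in conflict.

**Conflict Gadgets** Each conflict has vertices *in* and *out*, joined by two *sides*, one for each of its occurrences. A side is a path $\mathit{in},x,y,\mathit{out}$ of $(1,1)$ edges with new vertices $x,y$. The edge $xy$ is a *switch* of that occurrence.

**Clause Gadgets** Create vertices $w_0,\dots,w_\mu$. Each occurrence in clause $j$ has a *track*. This is a path that leaves $w_{j-1}$, visits one new vertex, crosses each switch of the occurrence from $y$ to $x$, and ends at $w_j$. Its edges other than switches are new $(0,1)$ edges.

**Linkage** Take $N$ copies of all these gadgets. In each copy add $(0,1)$ edges $sw_0$ and $w_\mu t$. Join the conflict gadgets of all copies in a single series from $s$ to $t$, using $(1,1)$ edges called *connectors*.

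The network satisfies $N\le n\le C_0\mu N$ for a constant $C_0$. Also $F_1=1$ and $N\le F_2\le N+1$.

**Lemma 3.2** *If the formula is satisfiable, there is an integral $(1,N+1)$ flow. Conversely, if there is a unidirectional flow, possibly fractional, with $|f_1|=1<|f_2|$, then the formula is satisfiable.*

[⇒] Choose a true occurrence in each clause. At level 1, cross each conflict gadget along the side of an unchosen occurrence. At level 2, add one unit along the chosen tracks of each copy.

[⇐] The flow $f_1$ saturates every connector. In each conflict gadget, the net flows from *in* to *out* on the two sides sum to 1. Each is at most 1, so both are non-negative.

Let $Z$ be a simple $s$-$t$ path in the support of $f_2-f_1$. It uses no edge saturated by $f_1$, and it never runs against $f_1$. If $Z$ visited an *in* or *out* vertex, it would use an edge of each side, one of them backwards. That side would carry no level 1 flow, so the other would be saturated, a contradiction.

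Hence $Z$ follows one full track for each clause, in a single copy. It crosses the switches of these tracks from $y$ to $x$, so they carry no level 1 flow. Every conflict gadget has a side with positive flow, and therefore no two of the corresponding occurrences conflict. □

*Proof of Theorem 3.1.* By Lemma 3.2, the optimal integral ratio is 1 if the formula is satisfiable and at most $1/N$ otherwise.

For directed graphs, let the tracks cross their switches from $x$ to $y$ instead, and direct all sides, tracks and linking edges towards $t$. The forward implication is unchanged. For the converse, an integral $f_1$ of value 1 saturates every connector and one side of each conflict gadget. A further path can neither enter an *in* vertex nor leave an *out* vertex. It therefore follows tracks whose switches are unused, and we obtain the same gap.

A $g(n)$-approximation thus decides satisfiability whenever $g(n)>1/N$. For (a), take $N=\lceil C_0\mu\rceil^{\lceil1/\delta\rceil}$. For (b), fix $\delta>0$ and take $N=2^{\lceil\delta\mu\rceil}$. Then $\log n/n\ge\delta/(C_0N)$, so $g(n)>1/N$ for large $\mu$. An $O(n^c)$ running time becomes $2^{c\delta\mu}\mu^{O(1)}$, which contradicts the hypothesis when $\delta<\delta_0/c$. □

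### 3.2 Approximation Algorithms

**Theorem 3.3** *Integral max ratio, with arbitrary capacities, arbitrary positive demands and any number of levels, has*

*(a) a deterministic $\Omega(\log n/n)$-approximation in bidirectional undirected networks, and*

*(b) a randomized $\Omega\big(\log n/(n(\log\log n)^3)\big)$-approximation in directed networks, which succeeds with high probability.*

We round capacities down and then merge parallel edges. This loses nothing, since flow added to a merged edge can be distributed among its copies level by level. By adding isolated vertices, we may assume that $n$ exceeds any fixed constant.

Let $G_1$ be the graph of edges with $c_1(e)\ge1$. We assume it has an $s$-$t$ path, since otherwise the optimum is 0. For a path $P$ in $G_1$, let $c_i-P$ denote the capacities that remain after one unit is sent along $P$.

Theorem 3.3 follows from two lemmas. The first chooses the initial path, and the second extends large flows.

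**Lemma 3.4** *There is an integer $N\ge n/L$, with $N=O(n/L)$ in the bidirectional case and $N=O(nh^3/L)$ in the directed case, for which the following holds. In polynomial time we can compute a nonempty list of $s$-$t$ paths in $G_1$ such that, for any level $j$, if some integral incremental flow has $|f_1|\ge1$ and $|f_j|>N$, then for some listed $P$ the maximum flow under $c_j-P$ is at least $n^{0.9}$. The algorithm is deterministic in the bidirectional case, and succeeds with high probability in the directed case.*

**Lemma 3.5** *In a directed or bidirectional network with integer capacities and $F_1\ge n^{0.9}$, we can find in polynomial time an integral incremental flow with $|f_i|\ge\frac12n^{-0.7}F_i$ for all $i$.*

*Proof of Theorem 3.3.* For each listed path $P$, form the solution that uses only $P$ at every level. Also, for each $j$ such that $c_j-P$ admits a flow of value $n^{0.9}$, apply Lemma 3.5 to $c_j-P,\dots,c_k-P$ and add $P$ at every level. Return the best of these solutions.

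Let an optimal solution have values $a_1,\dots,a_k$, where we may assume $a_1\ge1$. It suffices to show that one of our solutions has $|f_i|\ge a_i/N$ for all $i$. A single path achieves this at each level with $a_i\le N$.

If some level has $a_j>N$, take the first such $j$ and the path $P$ from Lemma 3.4. For $i\ge j$, the maximum flow under $c_i-P$ is at least
$$\max\{n^{0.9},\,a_i-n\}\ge\tfrac12n^{-0.1}a_i.$$
Lemma 3.5 then gives $|f_i|\ge\frac14n^{-0.8}a_i\ge a_i/N$. □

*Proof of Lemma 3.5.* The *scale* of level $i$ is the largest power of two $F\le F_i$. At the first level of each scale we run a *stage* that adds $b=\lceil Fn^{-0.7}\rceil$ units of flow. This gives the stated values.

Let $c'$ be the capacity unused at the start of the stage, and let $\tau=\lceil n^{0.1}\rceil$. An edge is *thin* if $c'(e)<\tau$, and *thick* otherwise. Give thin edges cost 1 and capacity $c'(e)$, and thick edges cost 0 and capacity $\lfloor c'(e)/\tau\rfloor$. The stage adds an integral, acyclic, minimum cost flow of value $b$. An undirected edge is treated as two opposite arcs, of which an acyclic flow uses at most one.

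We prove by induction that this flow exists and has cost $O(Fn^{-0.1})$.

First, $c'$ admits a flow of value $F/2$. An earlier stage of scale $F'$ places a total load of $O(F'n^{0.3})$ on the edges, so all stages with $F'\le F/n$ together place $O(Fn^{-0.7})$. There are at most $L$ other earlier stages. By induction, their total load on edges that were thin at the time is $O(Fn^{-0.1})$. Each of them uses at most $c_i(e)/\tau$ of an edge that was thick at the time. So every $s$-$t$ cut retains capacity at least
$$(1-L/\tau)F-O(Fn^{-0.1})\ge F/2.$$

Next, under the capacities $c'$ and the costs above, consider the flow of value $F/4$ built by successive cheapest augmenting paths. We bound their cost by the layer count of Even and Tarjan [4]. Before any augmentation, let $V_r$ be the set of vertices at residual cost distance $r$ from $s$, and let $t\in V_R$. For $0\le r<R$, every residual arc that leaves the vertices of distance at most $r$ is a forward thin arc from $V_r$ to $V_{r+1}$. The residual graph admits a flow of value $F/4$, so $\tau|V_r||V_{r+1}|\ge F/4$. Hence $|V_r|+|V_{r+1}|\ge\sqrt{F/\tau}$, and
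$$R\le2n\sqrt{\tau/F}=O(n^{0.6}).$$

Multiply the resulting flow by $4b/F\le1/(2\tau)$. It now has value $b$, fits the capacities of the stage, and has cost $O(bn^{0.6})=O(Fn^{-0.1})$. Integrality of minimum cost flows completes the induction. □

It remains to prove Lemma 3.4. Both cases begin in the same way. Fix a flow as in the lemma, and let $P^*$ be an $s$-$t$ path in the support of $f_1$. The flow $f_j-P^*$ contains $N$ unit paths $Z_1,\dots,Z_N$. Assign each edge of $G_1$ that is not on $P^*$, but is used by some $Z_i$, to one such $i$. Let $Q_i$ be the set of edges assigned to $i$. These sets are disjoint and $P^*$ avoids them all. Moreover:

(∗) *If an edge of $G_1$ lies in no $Q_i$ with $i\in I$, then the paths $Z_i$ with $i\in I$ leave at least one unit of its level $j$ capacity unused.*

Indeed, such an edge lies on $P^*$, or is used by no $Z_i$, or is used by some $Z_i$ with $i\notin I$. We therefore seek a path that avoids many of the sets $Q_i$, without knowing them.

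### 3.3 The First Path in Undirected Graphs

*Proof of Lemma 3.4, bidirectional case.* Let $N=\lceil200n/L\rceil$ and $S=L^6$.

**Clusters** Repeatedly grow a breadth-first ball in the subgraph of $G_1$ induced by the unassigned vertices. Stop as soon as the number of edges from the ball to other unassigned vertices is at most the size of the ball, and make the ball a *cluster*. At most $n$ edges join different clusters.

If a cluster $K$ has layers $V_0,\dots,V_R$, then $|V_r||V_{r+1}|>r+1$ for $r<R$. Thus $|V_r|+|V_{r+1}|\ge2\sqrt{r+1}$, and $R=O(|K|^{2/3})$. Call $K$ *large* if $|K|\ge S$, and *small* otherwise.

**Blocks** Split each small cluster repeatedly along cuts of at most three edges, until every part is a single vertex or induces a 4-edge-connected graph. Call these parts *blocks*. Every 4-edge-connected graph has two edge-disjoint spanning trees [12, 15], and these can be found in polynomial time. Fix a *first* and a *second* tree in each block.

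An edge is *exposed* if it joins two clusters, joins two blocks, or belongs to the breadth-first tree of a large cluster. There are at most $4n$ exposed edges. Let $\hat G$ be the multigraph of exposed edges with every block contracted.

**Sampling** Modify $P^*$ as follows: on reaching a large cluster, follow its tree to the last vertex of $P^*$ in that cluster, and continue from there. This introduces at most
$$\sum_{K\text{ large}}O(|K|^{2/3})=O(n/L^2)\le N/2$$
new edges. So $\hat G$ has an $s$-$t$ path that avoids at least $N/2$ of the sets $Q_i$.

A *join* is the sum, modulo 2, of a fixed $s$-$t$ path of $\hat G$ and an element of its cycle space. Every $s$-$t$ path of $\hat G$ is a join, and every join contains such a path. If $Q_i$ has $q_i$ exposed edges, then avoiding it imposes $q_i$ linear equations on a join. For at least $N/2$ indices these equations are consistent, and a uniformly random join satisfies them with probability at least $2^{-q_i}$. Since $\sum q_i\le4n$, convexity shows that the expected number of sets avoided is at least $\frac N2\,2^{-8n/N}$.

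Naor and Naor [11] construct, in polynomial time, a multiset in $\mathbb F_2^r$ with $r\le4n$ on which every nontrivial character has average at most $1/n$ in absolute value. We use its members as coordinates in a basis of the cycle space. The Fourier coefficients of the indicator of an affine subspace have total absolute value 1, so each probability above changes by at most $1/n$. We obtain a polynomial list of joins, one of which avoids $Q_i$ for all $i$ in a set $I$ with
$$|I|\ge\tfrac N2\,n^{-0.04}-1.$$

**Lifting** For each listed join, take a simple $s$-$t$ path in it, and lift that path to a path $P$ of $G_1$ using the first trees.

Consider the join that gives $I$. By (∗), the paths $Z_i$ with $i\in I$ fit within $c_j-P$, except for an excess of at most one unit on edges of $P$ inside blocks. Reroute each excess unit through the second tree of its block. An edge of a second tree receives fewer than $S$ extra units, and its capacity under $c_j-P$ is at least 1. Dividing the flow by $S+1$ therefore makes it feasible. Its value is $|I|/(S+1)\ge n^{0.9}$. □

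### 3.4 The First Path in Directed Graphs

**Lemma 3.6** *There are a constant $C\ge1$ and a randomized polynomial-time procedure which, given only the directed graph $G_1$ with $s$ and $t$, outputs an $s$-$t$ path $P$ with the following property. Suppose $n/L\le N\le n$, and $Q_1,\dots,Q_N$ are disjoint edge sets that are all avoided by some $s$-$t$ path $P^*$. Then the expected number of sets avoided by $P$ is at least $N\,2^{-Ch^3n/N}$.*

The directed case of Lemma 3.4 follows by taking $N=\lceil20Ch^3n/L\rceil$. The expectation is then at least $2n^{0.9}$, so $P$ avoids at least $n^{0.9}$ sets with probability at least $n^{-0.1}$. By (∗), such a path leaves a flow of value at least $n^{0.9}$. We list $n$ independent samples.

**The Procedure** Set $\varepsilon=L^{-2}$ and $D=\lceil11L\rceil$. Let $\operatorname{dist}$ denote distance in $G_1$, counted in edges. Fix shortest paths $g(u,v)$ so that every subpath of a chosen path is itself chosen, for instance by giving the $i$th edge length $1+2^{-i}$.

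If $\operatorname{dist}(u,v)\ge2$, let $M(u,v)$ be the set of vertices $z$ on $g(u,v)$ for which both $\operatorname{dist}(u,z)$ and $\operatorname{dist}(z,v)$ are at least $\operatorname{dist}(u,v)/3$. Otherwise let $M(u,v)=\{u\}$. In both cases $|M(u,v)|\ge\operatorname{dist}(u,v)/5$. Let
$$B(u,v)=\{z:\operatorname{dist}(u,z)+\operatorname{dist}(z,v)\le(2/\varepsilon)\operatorname{dist}(u,v)\}.$$

The call $\mathrm{Route}(u,v,j)$ returns $g(u,v)$ if $j=D$. Otherwise it makes one of two *moves*:

- with probability $1-\varepsilon^3$, a *split* at a uniformly random $z\in M(u,v)$;
- with probability $\varepsilon^3$, a *detour* through a uniformly random $z\in B(u,v)$.

It then returns $\mathrm{Route}(u,z,j+1)$ followed by $\mathrm{Route}(z,v,j+1)$. We output a simple $s$-$t$ path contained in the walk $\mathrm{Route}(s,t,0)$. There are $O(2^D)=n^{O(1)}$ calls.

Everything that follows belongs to the analysis. We define a guided version of the recursion, which knows $P^*$ and converges to it with few detours. We then show that Route has a fair chance of imitating the guided version wherever a given $Q_i$ is at risk.

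**Preparing the Path** Suppose $P^*$ has a subpath of length $\ell$ from $u$ to $v$ with $\operatorname{dist}(u,v)<\varepsilon\ell$. Replace it by $g(u,v)$, remove any cycles, and repeat. Each new edge pays for a decrease in length of at least $1/\varepsilon-1$, so at most $2\varepsilon n\le N/2$ edges are introduced. Discard the sets $Q_i$ that contain one of them. At least $N/2$ sets remain, and the final path $P^*=p_0,\dots,p_m$ avoids them and satisfies $\operatorname{dist}(p_i,p_j)\ge\varepsilon(j-i)$ for $i<j$.

A vertex $z$ is *$\rho$-close* to an index $q$ if there are indices $i,j$ within $\rho$ of $q$ such that $\operatorname{dist}(p_i,z)\le\rho$ and $\operatorname{dist}(z,p_j)\le\rho$. Going from one part of $P^*$ to another through $z$ shows that
$$z\text{ is }\rho\text{-close to both }q\text{ and }q'\quad\Longrightarrow\quad|q-q'|\le2\rho+2\rho/\varepsilon\le4\rho/\varepsilon.\tag{1}$$

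**The Guided Tree** Each node $x$ of this random binary tree has vertices $u_x,v_x$ and an interval of indices $[a_x,b_x]$. Its *size* is $\ell_x=b_x-a_x$, and its path is $g_x=g(u_x,v_x)$, of length $|g_x|$. Each interval endpoint $q$ has a *radius* $\rho(q)$. We maintain that $u_x$ is $\rho(a_x)$-close to $a_x$ and that $v_x$ is $\rho(b_x)$-close to $b_x$. The root has vertices $s,t$, interval $[0,m]$ and radii 0.

A node $x$ is a leaf if any of the following holds:

- (i) $\ell_x=1$;
- (ii) one of its two radii exceeds $\ell_x/64$;
- (iii) $|g_x|<\varepsilon\ell_x$;
- (iv) $|B(u_x,v_x)|>\varepsilon^{-4}\ell_x$.

At an internal node $x$, call $z\in M(u_x,v_x)$ *good* if it is $\varepsilon^2\ell_x$-close to an index $q$ with $\min\{q-a_x,b_x-q\}\ge\ell_x/16$. Otherwise call $(x,z)$ a *bad pair*. Draw $z$ uniformly from $M(u_x,v_x)$.

- If $z$ is good, split at $z$. Take the least suitable $q$, and set $\rho(q)=\varepsilon^2\ell_x$.
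- If not, draw $q$ uniformly from the indices with $\min\{q-a_x,b_x-q\}\ge\ell_x/3$, of which there are at least $\ell_x/5$. Reset $z=p_q$, detour through $z$, and set $\rho(q)=0$.

The two children have vertices $u_x,z$ with interval $[a_x,q]$, and vertices $z,v_x$ with interval $[q,b_x]$. All the data of a node are determined by the moves made at its ancestors.

Let $\Phi_j(x)$ consist of the descendants exactly $j$ generations below $x$, together with the leaves of its subtree that are fewer than $j$ generations below it. We make four observations, which hold for every outcome.

1. A child has between $1/16$ and $15/16$ of its parent's size. So all depths are less than $D$, there are fewer than $n$ internal nodes, and $\sum_x\ell_x\le Dn$.

2. Both radii of $x$ are at most $\ell_x/4$, since they are at most $1/64$ of its parent's size. Walking from $u_x$ to $P^*$, forward along $P^*$, and then to $v_x$ gives $|g_x|\le\ell_x+2\rho(a_x)+2\rho(b_x)\le2\ell_x$.

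3. If $\operatorname{dist}(u_x,z)+\operatorname{dist}(z,v_x)\le R$, then $z$ is $(R+2\ell_x)$-close to $a_x$. In particular, the vertices of $g_x$ are $4\ell_x$-close to $a_x$, and those of $B(u_x,v_x)$ are $(5\ell_x/\varepsilon)$-close to $a_x$.

4. The paths of the nodes in $\Phi_j(x)$ form a walk from $u_x$ to $v_x$. Its length is non-decreasing in $j$ and at most $2\ell_x$. So any vertex $z$ on the path of a node in the subtree of $x$ satisfies $\operatorname{dist}(u_x,z)+\operatorname{dist}(z,v_x)\le2\ell_x$. Since (iii) fails at an internal node $x$, a guided detour at $x$ goes through a vertex of $B(u_x,v_x)$.

**Lemma 3.7** *In every guided tree, the paths of the leaves contain $O(\varepsilon n)$ edges that are not on $P^*$.*

*Proof.* A leaf of type (i) has radii less than 1, so its path is an edge of $P^*$. Leaves of type (iii) have total path length at most $\varepsilon n$. For the other two types it suffices, by observation 2, to bound the total size.

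A leaf of type (ii) has size less than $64\varepsilon^2\ell_A$, where $A$ is the node that created the offending endpoint. Each $A$ accounts for at most two leaves, so their total size is $O(\varepsilon^2Dn)=O(\varepsilon n)$.

For type (iv), fix a vertex $z$ and an integer $r$. Consider the leaves $x$ with $2^r\le\ell_x<2^{r+1}$ and $z\in B(u_x,v_x)$. By observation 3 and (1), their left endpoints are within $O(2^r/\varepsilon^2)$ of one another, so there are $O(\varepsilon^{-2})$ of them. Summing over $z$ and $r$ gives $\sum_{x\text{ leaf}}|B(u_x,v_x)|=O(Ln/\varepsilon^2)$. Leaves of type (iv) therefore have total size $O(L\varepsilon^2n)=O(\varepsilon n)$. □

The next lemma is the central estimate. Observations 1 and 2 alone would give $O(Ln)$, which is too weak to beat the greedy ratio.

**Lemma 3.8** *Every guided tree has $O(h^2n)$ bad pairs.*

*Proof.* Let $H=O(h)$ be the least integer with $(15/16)^H\le\varepsilon^3$. A node at least $H$ generations below $x$ has size at most $\varepsilon^3\ell_x$. For $\alpha\ge0$ define
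$$\psi_\alpha(x)=\max\{0,|g_x|-\alpha\ell_x\},\qquad\Delta_\alpha(x)=\sum_{y\in\Phi_H(x)}\psi_\alpha(y)-\psi_\alpha(x).$$
The value of $\psi_\alpha$ at an internal node is at most the sum of its values at the children, so $\Delta_\alpha\ge0$. Let $T_j$ be the sum of $\psi_\alpha$ over $\Phi_j(\text{root})$. This sequence is non-decreasing and lies in $[0,2n]$, and the sum of $\Delta_\alpha$ over the nodes of depth $j$ is $T_{j+H}-T_j$. Therefore
$$\sum_x\Delta_\alpha(x)\le2Hn.\tag{2}$$

There are fewer than $n$ bad pairs $(x,z)$ with $|g_x|=1$, so assume $|g_x|\ge2$. Then $z$ is an interior vertex of $g_x$. For each vertex $z$ that occurs, fix a node $y=y(z)$ of greatest depth whose path contains $z$. We classify the bad pairs by the position of $y$ relative to $x$.

*Case 1: $y$ is in the subtree of $x$, fewer than $H$ generations below $x$.* Each $z$ allows at most $H$ choices of $x$, which gives at most $Hn$ pairs.

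*Case 2: $y$ is in the subtree of $x$, at least $H$ generations below $x$.* By observation 3, $z$ is $\varepsilon^2\ell_x$-close to $a_y$. Since the pair is bad, either $a_y-a_x<\ell_x/16$ or $b_x-a_y<\ell_x/16$.

Let $y'$ be the member of $\Phi_H(x)$ whose subtree contains $y$. In the first alternative, consider the members of $\Phi_H(x)$ before $y'$, and in the second, those after $y'$. Their total size is at most $\ell_x/16$. By the definition of $M$ and observation 4 applied to $y'$, their total path length is at least $|g_x|/3-2\varepsilon^3\ell_x$. This is at least $|g_x|/4$, because $|g_x|\ge\varepsilon\ell_x$.

Let $\alpha$ be the power of two with $|g_x|\le\alpha\ell_x<2|g_x|$. Then $\psi_\alpha(x)=0$, and
$$\Delta_\alpha(x)\ge|g_x|/4-\alpha\ell_x/16\ge|g_x|/8.$$
Node $x$ belongs to at most $|g_x|$ bad pairs, and $\alpha\in[\varepsilon,4)$ takes $O(h)$ values. By (2), this case gives $O(hHn)$ pairs.

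In the remaining cases, $x$ and $y$ lie under different children of their lowest common ancestor $A$.

*Case 3: $x$ is $j\le H$ generations below $A$.* Suppose $x$ lies under the left child $A_1$ and $y$ under the right child $A_2$. The other order is symmetric. Let $\sigma_i$ be the length of the walk of $\Phi_{H-1}(A_i)$, so that $\sigma_1+\sigma_2=|g_A|+\Delta_0(A)$. We claim that
$$\operatorname{dist}(z,v_A)\le\sigma_2+2\varepsilon^3\ell_A.$$
If $y$ is at most $H$ generations below $A$, then $z$ lies on the walk of some $\Phi_{j'}(A_2)$ with $j'\le H-1$, whose length is at most $\sigma_2$. Otherwise, apply observation 4 to the ancestor of $y$ in $\Phi_{H-1}(A_2)$, and continue along the walk of that set.

Let $W$ be the walk of $\Phi_{j-1}(A_1)$, so $|W|\le\sigma_1$. The pair $(x,z)$ determines a position $i<|W|$ on $W$, and distinct pairs determine distinct positions. Since $|g_A|\le i+\operatorname{dist}(z,v_A)$, we get
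$$1\le|W|-i\le\Delta_0(A)+2\varepsilon^3\ell_A.$$
The right side bounds the number of pairs for given $A$, $j$ and order. By (2) and observation 1, this case gives at most $2H(2Hn+2\varepsilon^3Dn)=O(H^2n)$ pairs.

*Case 4: $x$ is more than $H$ generations below $A$.* The same is then true of $y$, by its choice. So $z$ is $4\varepsilon^3\ell_A$-close to both $a_x$ and $a_y$. The index $q$ at which $A$ was divided lies between $a_x$ and $a_y$, so by (1) the interval of $x$ lies within $17\varepsilon^2\ell_A$ of $q$. For given $A$ and given depth, such nodes $x$ have total path length $O(\varepsilon^2\ell_A)$. This case gives $O(D^2\varepsilon^2n)=O(n)$ pairs. □

*Proof of Lemma 3.6.* Once an internal node $x$ has been created, it makes a detour with probability at most $5/|g_x|$ times its number of bad pairs. Lemma 3.8 thus gives
$$\mathbb E\sum_{x\text{ makes a detour}}|g_x|=O(h^2n).\tag{3}$$

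Attach to every node $x$ of the guided tree an independent run $R_x$ of $\mathrm{Route}(u_x,v_x,\operatorname{depth}(x))$. In such a run, a split introduces no new edges. A detour has probability $\varepsilon^3$ and multiplies the length by at most $2/\varepsilon$. So the expected number of edges in the output of $R_x$ that are not on $g_x$ is at most
$$\sum_{j<D}2\varepsilon^2(1+2\varepsilon^2)^j|g_x|=O(\varepsilon^2D|g_x|).$$
Let $X$ consist of these edges, over all $x$, together with the edges counted in Lemma 3.7. Since $\sum_x|g_x|\le2Dn$, we have $\mathbb E|X|=O(\varepsilon n)$.

For each remaining set $Q$, define a *hybrid run* as follows. Keep the guided move at $x$ if $x$ and all its ancestors are internal and have paths that meet $Q$. At each topmost node $x$ that fails this condition, continue with $R_x$. If $Q\cap X=\emptyset$, then the hybrid run avoids $Q$. Indeed, each such topmost node has a path that avoids $Q$, either by definition or because it is a leaf, and $R_x$ adds only edges of $X$.

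Let $\kappa$ be the number of nodes of the guided tree whose paths meet $Q$, and let $\kappa'$ be the number of these that make a detour. Choose $Q$ uniformly from the remaining sets, independently of everything else. These sets are disjoint and number at least $N/2\ge n/(2L)$. With (3), this gives
$$\Pr[Q\cap X\ne\emptyset]=O(1/L),\qquad\mathbb E\,\kappa=O(L^2),\qquad\mathbb E\,\kappa'=O(h^2n/N).$$
By Markov's inequality, there is a constant $C_1$ such that with probability at least $1/2$,
$$Q\cap X=\emptyset,\qquad\kappa\le C_1L^2,\qquad\kappa'\le C_1h^2n/N.\tag{4}$$

Finally we compare the two distributions on runs, where a run is recorded as the type and vertex of each of its moves. Let $\pi$ be the distribution for Route, and $\pi_Q$ the hybrid distribution for a fixed $Q$. Whether a move is guided is determined by the moves at its ancestors, and unguided moves have the same conditional distribution under $\pi$ and $\pi_Q$. The guided moves compare as follows.

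- A given split has probability $1/|M(u_x,v_x)|$ under $\pi_Q$, and $1-\varepsilon^3$ times that under $\pi$.
- A given detour has probability at most $5/\ell_x$ under $\pi_Q$. Under $\pi$ it has probability at least $\varepsilon^7/\ell_x$, by observation 4 and the failure of (iv).

Whenever (4) holds, the hybrid run $\omega$ therefore avoids $Q$ and satisfies $\pi(\omega)\ge\beta\,\pi_Q(\omega)$, where
$$\beta=(1-\varepsilon^3)^{C_1L^2}(\varepsilon^7/5)^{C_1h^2n/N}=2^{-O(h^3n/N)}.$$
Summing over these runs shows that Route avoids $Q$ with probability at least $\beta\Pr[(4)\mid Q]$. Summing over $Q$, the expected number of sets avoided is at least $\beta N/4$. As $N\le n$, the factor $1/4$ can be absorbed into $C$. □

This completes the proofs of Lemma 3.4 and Theorem 3.3.

## 4 Fractional Flows

Directed and bidirectional fractional max ratio can be solved by linear programming [6]. For unidirectional networks, [6] gives NP-hardness with three levels and general capacities, and lists the two-level and unit-capacity cases as open. The construction of Section 3.1 settles them.

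**Theorem 4.1** *Unidirectional fractional max ratio is NP-hard with two levels and unit capacities. With two levels and general capacities, unidirectional max ratio, fractional or integral, is NP-hard to $2^{-n^c}$-approximate for every fixed $c$.*

*Proof.* Use the undirected construction with $N=1$. No single edge separates $s$ from $t$: a level 1 path can avoid any given switch or $(0,1)$ edge, and a path along the tracks avoids all other edges. Hence $F_1=1$ and $F_2=2$. By Lemma 3.2, ratio 1 is attainable iff the formula is satisfiable. Repeating the last level gives the same result for more levels.

For the second claim, raise the level 2 capacity of $sw_0$, $w_\mu t$ and all track edges, including the switches, to an integer $U$. Now $U\le F_2\le U+1$. A satisfying assignment gives an integral $(1,U+1)$ flow, which has ratio 1.

Suppose the formula is unsatisfiable and $|f_1|>0$. Each conflict gadget then has a switch that carries flow from $x$ to $y$. The occurrences with no such switch are free of conflicts, so in some clause every track contains such a switch. These switches cannot be crossed from $y$ to $x$. Every simple $s$-$t$ path in the support of $f_2$ must therefore use an edge of capacity 1. If $E$ is the edge set, this gives $|f_2|\le|E|$, and the ratio is at most $|E|/U$. Take $U=2|E|\cdot2^{\lceil n^c\rceil}$, which has polynomially many bits. □

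In particular, Theorem 3.3(a) cannot be extended to unidirectional networks with general capacities unless P = NP. For directed networks, we leave open whether the factor $(\log\log n)^3$ and the use of randomness can be removed.

## References

[1] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[2] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191:953–979, 2022.

[3] Y. Disser, M. Klimm, A. Lutz, and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. arXiv:2106.14454.

[4] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4):507–518, 1975.

[5] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3):227–231, 1976.

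[6] J. Hartline and A. Sharp. Incremental flow. Manuscript, March 2005. Journal version in *Networks*, 50(1), 2007. Statements and theorem numbers quoted here are those of the manuscript.

[7] J. Hartline and A. Sharp. An incremental model for combinatorial maximization problems. In *Experimental Algorithms (WEA 2006)*, pages 36–48. Springer, 2006.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] T. Kalinowski, D. Matsypura, and M. W. P. Savelsbergh. Incremental network design with maximum flows. arXiv:1312.6447.

[10] M. Keslassy and A. Orda. Establishing multiple survivable connections (extended version). arXiv:1605.04434.

[11] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22(4):838–856, 1993.

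[12] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[13] D. Pritchard and R. Thurimella. Fast computation of small cuts via cycle space sampling. *ACM Transactions on Algorithms*, 7(4), 2011.

[14] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[15] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.
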